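\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{^\top}
\newcommand{\eop}{\hfill$\Box$\medskip}
\numberwithin{equation}{section}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}
\title{Small-time local stabilization by two stationary feedback laws: analytic driftless systems and a large class of systems with drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many continuous stationary feedback laws are needed to stabilize a control system locally in small time, when a clock selects the law in use. By Brockett's theorem, one is in general not enough. We consider analytic control-affine systems satisfying the Lie algebra rank condition. Without drift, we prove that two laws always suffice. With drift, we assume that the state has dimension at least five, and that either two input vectors are independent at the origin or the equilibrium pairs have codimension at least three. We then prove that two laws suffice whenever small-time stabilization by time-piecewise continuous periodic feedback is possible, and that this happens exactly when the origin is locally continuously reachable in small time. The proofs combine controllable linearizations at nested scales, general position, and semianalytic geometry.
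\end{abstract}

\section{Introduction}
In \cite{ACP}, d'Andr\'ea-Novel, Coron and Perruquetti stabilized the unicycle and the slider in small time with controllers of a very simple form: one continuous stationary law acts during the first half of each period, and another during the second half. Both systems violate Brockett's condition \cite{Brockett}, so a single law cannot work. The construction uses the triangular and homogeneous structure of the two models. In the general existence theorem of Coron \cite{Coron95}, on the other hand, the feedback runs through a continuum of laws during each period.

We show that two laws suffice for a wide class of analytic control-affine systems satisfying the Lie algebra rank condition. They suffice for all such systems without drift (Theorem~\ref{thm:driftless}). With drift, in dimension $n\geq5$ and under an assumption on the inputs or on the equilibria, they achieve local small-time stabilization whenever time-piecewise continuous periodic feedback laws do (Theorem~\ref{thm:main}). No triangular form or homogeneous approximation is needed. The result applies, for instance, to every analytic mechanical system with at least three degrees of freedom that satisfies Sussmann's controllability condition.

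Section~\ref{sec:setting} gives the setting and reviews earlier work. Section~\ref{sec:small} contains the definitions and the construction of the first law, which sends a whole neighborhood of the origin into a single curve. The second law sends this curve to the origin. It is constructed in Section~\ref{sec:driftless} for driftless systems and in Section~\ref{sec:drift} for systems with drift. Three auxiliary lemmas are proved in the appendix.

\section{Setting, controllability and stabilizability properties}\label{sec:setting}
Throughout the paper we consider
\begin{equation}\label{sys}
\dot x=f(x,u):=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad x\in\R^n,\ u\in\R^m,\ n\geq2.
\end{equation}
The vector fields $f_i$ are smooth, and real analytic near $0$. We always assume that $f_0(0)=0$ and that the rank condition
\begin{equation}\label{larc}
\{h(0):\ h\in \mathrm{Lie}(f_0,\dots,f_m)\}=\R^n
\end{equation}
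holds. The set of equilibrium pairs is
\[
Z:=\{(x,u)\in\R^n\times\R^m:\ f(x,u)=0\}.
\]
We write $B_r$ for the closed ball of radius $r$ centered at $0$, and $x(t;a,u)$ for the solution of \eqref{sys} with initial state $a$ and open-loop control $u$. A set has \emph{codimension at least $c$} if it is contained in a countable union of smooth submanifolds of codimension at least $c$.

\subsection{Controllability properties}
For analytic systems, \eqref{larc} is necessary for small-time local controllability \cite[Chap.~3]{CoronBook}. The form of controllability suited to continuous feedback was introduced in \cite{Coron95}.

\begin{definition}\label{def:reach}
The origin is \emph{locally continuously reachable in small time} if, for every $T>0$, there are $\epsilon>0$ and a continuous map $V:B_\epsilon\to L^1((0,T);\R^m)$ such that $x(T;a,V(a))=0$ for all $a\in B_\epsilon$, and $\|V(a)\|_\infty\to0$ as $a\to0$.
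\end{definition}

Sussmann's sufficient condition $S(\theta)$, $\theta\in[0,1]$, for small-time local controllability \cite{Sussmann} implies this property. See \cite{Coron95} and \cite[Section~11.2]{CoronBook}, and \cite[Section~4.6]{Marbach} for a recent discussion of continuous reachability.

\subsection{Stabilizability properties}
If a continuous stationary law vanishing at $0$ stabilizes \eqref{sys} asymptotically, then $f$ maps every neighborhood of $(0,0)$ onto a neighborhood of $0$ \cite{Brockett}, \cite[Theorem~11.1]{CoronBook}. There are two classical ways around this obstruction.

The first is to let the feedback depend on time. Smooth periodic laws stabilize bracket-generating driftless systems asymptotically \cite{Coron92}. For small-time stabilization, the reference result is the following, which we state for \eqref{sys}.

\begin{theorem}[\cite{Coron95}]\label{thm:coron}
If $n\geq4$ and the origin is locally continuously reachable in small time, then \eqref{sys} is locally stabilizable in small time by continuous periodic time-varying feedback laws.
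\end{theorem}

More explicit constructions exist for systems with a quadratic structure \cite{CoronRivas}. For recent work on fast convergence with oscillating controls, see \cite{GHZ}.

The second way is to give up continuity in the state, with discontinuous \cite{CLSS} or hybrid \cite{HM,PT} controllers. A time-switching strategy for a class of nonholonomic systems, governed by a finite state machine, is given in \cite{CAP}.

The controllers of \cite{ACP} and of this paper are continuous in the state and have no logic variable driven by the state. The clock supplies a single bit. Our plan, to go first to a curve and then to the origin, comes from \cite{Coron95}, as does the use of general position in the second stage. The use of trajectories with controllable linearization goes back to \cite{Coron92,Sontag}. What is new is to carry out each stage with a stationary law, and to do so without allowing solutions to leave the origin. We do not use Theorem~\ref{thm:coron}.

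\section{Small-time stabilization}\label{sec:small}
Closed-loop solutions need not be unique, and the requirements below bear on all of them. A periodic law $u(t,x)$ is \emph{time-piecewise continuous} if a period splits into finitely many intervals $(t_i,t_{i+1})$ on each of which $u$ extends continuously to $[t_i,t_{i+1}]\times\R^n$.

\begin{definition}[\cite{ACP}]\label{def:tv}
System \eqref{sys} is \emph{locally stabilizable in small time by time-piecewise continuous periodic laws} if, for every $T>0$, there are $\epsilon>0$ and a $T$-periodic time-piecewise continuous law with $u(t,0)=0$ whose closed-loop solutions satisfy, for every $t_0\in\R$,
\[
x(t_0)=0\ \Rightarrow\ x(t)=0\ \ \forall t\geq t_0,\qquad
|x(t_0)|\leq\epsilon\ \Rightarrow\ x(t)=0\ \ \forall t\geq t_0+T.
\]
\end{definition}

\begin{definition}\label{def:two}
A stationary law $u\in C^0(\R^n;\R^m)$ is \emph{admissible} if $u(0)=0$ and the only forward solution of $\dot x=f(x,u(x))$ starting at $0$ is the zero solution. System \eqref{sys} is \emph{locally stabilizable in small time by two stationary laws} if, for every $\tau>0$, there are admissible laws $u^a,u^b$ and $\epsilon>0$ such that every solution of
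\[
\dot x=f(x,u^a(x))\ \text{ on }(0,\tau),\qquad \dot x=f(x,u^b(x))\ \text{ on }(\tau,2\tau),\qquad |x(0)|\leq\epsilon,
\]
satisfies $x(2\tau)=0$.
\end{definition}

\begin{remark}\label{rem:local}
If no solution leaves the origin, Ascoli's theorem shows that, for all $r,S>0$, the solutions starting close enough to $0$ stay in $B_r$ for a time $S$. Hence Definition~\ref{def:two} implies Definition~\ref{def:tv}: take $\tau=T/4$ and alternate the two laws. It also follows that Definitions~\ref{def:reach}, \ref{def:tv} and \ref{def:two} depend only on the germs of the $f_i$ at $0$. They are invariant under analytic changes of coordinates fixing $0$, and under analytic transformations $u\mapsto\alpha(x)+\beta(x)u$ with $\alpha(0)=0$ and $\beta$ invertible. So are \eqref{larc} and the codimension of $Z$ near $(0,0)$.
\end{remark}

\begin{remark}\label{rem:unique}
Suppose that both closed loops in Definition~\ref{def:two} have unique forward solutions, as they will in our constructions. Solutions then depend continuously on $x(0)$, and the controls that they use show that the origin is locally continuously reachable in small time.
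\end{remark}

\subsection{Normal form and regular trajectories}
By \eqref{larc}, one of the input fields, say $f_1$, does not vanish at $0$. Choose analytic coordinates $x=(z,y)\in\R\times\R^{n-1}$ in which $f_1=\partial_z$, and take $\dot z$ as the new first control. With $u=(u_1,\hat u)$, the system becomes
\begin{equation}\label{normal}
\dot z=u_1,\qquad \dot y=g(x,\hat u):=g_0(x)+\sum_{i=2}^mu_ig_i(x),\qquad g_0(0)=0.
\end{equation}
We still write $f$ for the right-hand side, so that $f_0=(0,g_0)$. We may assume that the $g_i$ are smooth, compactly supported, and analytic near $B_R$ for some $R\in(0,1)$. Fix $L\geq1$ such that $f_0$ is $L$-Lipschitz and
\begin{equation}\label{boundg}
|g(x,\hat u)|\leq L(|z|+|y|+|\hat u|).
\end{equation}
As long as $u_1>0$, we can use $z$ as the independent variable:
\begin{equation}\label{zsys}
\frac{dy}{dz}=G(z,y,u):=\frac{g(z,y,\hat u)}{u_1}.
\end{equation}

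A trajectory of \eqref{normal} or \eqref{zsys} lying in $B_R$ is \emph{regular} if the linearized control system along it is controllable on the whole interval, that is, if its Gramian is positive definite. We use the following standard facts.
\begin{itemize}
\item Regularity persists when the trajectory is prolonged. It also persists under $L^1$-small changes of the control, if the values remain in a fixed compact set of allowed controls.
\item If the control is analytic, regularity is inherited by every nontrivial subinterval. Indeed, an adjoint solution that annihilates the input matrix on a subinterval does so everywhere.
\item Along a regular trajectory, the differential of the end-point map is already onto on the polynomial variations that vanish at both ends, since these are dense in $L^1$.
\end{itemize}

Finally, a map on $(0,s_0]$ is \emph{piecewise analytic} if $(0,s_0]$ is a locally finite union of compact intervals $J$, called pieces, such that its restriction to each $J$ extends analytically to a neighborhood of $J$. For maps on $(0,s_0]\times[0,T]$ we use the pieces $J\times[0,T]$.

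\subsection{Small-time steering to a curve}
The next theorem needs no controllability assumption beyond \eqref{larc}.

\begin{theorem}\label{thm:curve}
Let $\tau>0$ and let $W\subset\R^n$ have codimension at least two. There are an admissible law $u^a$ for \eqref{normal}, with unique forward solutions, and a piecewise analytic $C^1$ curve $\Gamma(s)=(s,\gamma(s))$, $0<s\leq s_0<1$, with the following properties.
\begin{itemize}
\item[(a)] $\Gamma$ is an arc of a closed-loop orbit and does not meet $W$. One has $|\gamma(s)|\leq3Ls$, and $u^a_1>0$ and $|\hat u^a|\leq u_1^a$ on $\Gamma$.
\item[(b)] For every $\bar s\in(0,s_0]$ and $S\geq\tau$, all closed-loop solutions starting close enough to $0$ satisfy
\[
x(t)\in\Gamma((0,\bar s])\cup\{0\},\qquad \forall t\in[\tau,S].
\]
\end{itemize}
\end{theorem}

\begin{remark}
Solutions must reach $\Gamma$ quickly, and yet $\Gamma$ must take an infinite time to emerge from $0$. To reconcile these requirements we place, at each of infinitely many scales, a short delay followed by a funnel that captures everything coming from the smaller scales. The delays add up to infinity, but each solution is captured after meeting a bounded number of them.
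\end{remark}

\noindent\textbf{Proof of Theorem~\ref{thm:curve}.}
Put $M:=3L$ and $\nu:=\min\{\tau/4,\,1/(M+1)\}$. For $\sigma>0$ consider the open convex set
\[
\mathcal C_\sigma:=\{u:\ u_1>\sigma,\ |\hat u|<u_1\}.
\]
By \eqref{boundg}, $|G|\leq M$ if $0\leq z\leq\sigma$, $|y|\leq\sigma$ and $u\in\mathcal C_\sigma$. Hence, for controls in $\mathcal C_\sigma$, the solutions of \eqref{zsys} satisfy
\begin{equation}\label{apriori}
0\leq z^0\leq\nu\sigma,\ \ |y(z^0)|<\nu\sigma\quad\Longrightarrow\quad |y|<\sigma\ \text{ on }[z^0,\nu\sigma].
\end{equation}

\emph{Step 1: the scales.} Set $\sigma_{-1}=\sigma_0=R/2$. Given $\sigma_k$, $k\geq0$, put $r_k:=\nu\sigma_k$. We choose a polynomial $v_k:[0,r_k]\to\mathcal C_{\sigma_k}$ such that
\begin{equation}\label{vk}
|v_k|<3\sigma_k\ \text{ on }[0,r_k/2],\qquad |v_k|<3\sigma_{k-1}\ \text{ on }[0,r_k],\qquad v_k(r_k)=v_{k-1}(r_k)\ \text{ if }k\geq1,
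\end{equation}
and such that the solution $\bar y_k$ of \eqref{zsys} with control $v_k$ and $\bar y_k(0)=0$ is regular. To find it, start with a short control given by Lemma~\ref{lem:regular}, with values in $\mathcal C_{\sigma_k}\cap\{|u|<3\sigma_k\}$, and prolong it by its last value. Approximate it in $L^1$ by a continuous $\mathcal C_{\sigma_k}$-valued function satisfying \eqref{vk}, and then uniformly by a polynomial with the same final value. The constraints are convex. They are compatible because the choices below give $\sigma_k<\sigma_{k-1}$ and $r_k\leq r_{k-1}/4$ for $k\geq1$. Let $P_k:=(r_k,\bar y_k(r_k))$.

Apply Lemma~\ref{lem:funnel} to $(\bar y_k,v_k)$ on $[r_k/2,r_k]$, and extend the resulting correction $K_k$ by $0$ for $z<r_k/2$. Take $\kappa\leq\sigma_k$ in that lemma so small that
\[
w_k(z,y):=v_k(z)+K_k(z,y)
\]
takes its values in $\mathcal C_{\sigma_k}\cap\{|u|<3\sigma_{k-1}\}$. By continuous dependence on $[0,r_k/2]$, there is $\rho_k\in(0,r_k/4)$ with the following capture property:
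\begin{itemize}
\item[(C)] every solution of $dy/dz=G(z,y,w_k(z,y))$ starting at $(z^0,y^0)$, with $0\leq z^0\leq\rho_k$ and $|y^0|\leq\rho_k$, is analytic on $[z^0,r_k/2]$ and on $[r_k/2,r_k]$, and ends at $P_k$.
\end{itemize}
We continue the induction with $\sigma_{k+1}:=\rho_k/4$.

For $k\geq1$ we impose one more condition on $v_k$, before defining $K_k$: the solution of $dy/dz=G(z,y,w_{k-1})$ starting at $P_k$ must avoid $W$ for $r_k\leq z<r_{k-1}$. This can be arranged. The backward flow of this equation from the region $r_k\leq z<r_{k-1}$ to the hyperplane $z=r_k$ is locally Lipschitz where it is defined, so it maps $W$ to a null subset of the hyperplane. By regularity, adding to $v_k$ small polynomials vanishing at $r_k$ moves $P_k$ over a neighborhood of its position in the hyperplane. This preserves the previous requirements.

\emph{Step 2: the law.} Define
\begin{equation}\label{ua}
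u^a(z,y):=\begin{cases}
\big(|z|^{1/2}+|y|,\ 0\big)&\text{if }z\leq0,\\
\big(\max\{w_{k,1}(z,y),|y|\},\ \hat w_k(z,y)\big)&\text{if }r_{k+1}\leq z\leq r_k,
\end{cases}
\end{equation}
and $u^a(z,y):=u^a(r_0,y)$ for $z\geq r_0$. This law is continuous, because $w_k=w_{k-1}$ on $z=r_k$ and $\sup|w_k|\to0$. For $|z|\leq r_0$ we have $u_1^a\geq\max\{|z|,|y|,|\hat u^a|\}$. In this region, away from the origin, the closed-loop solutions therefore satisfy
\begin{equation}\label{slope}
\dot z>0,\qquad |dy/dz|\leq M.
\end{equation}

Forward solutions are unique away from the origin. Indeed, the equation for $y(z)$ is locally Lipschitz in $y$ immediately to the right of any point other than $0$, and time is recovered by a quadrature. At a point $(0,y)$ with $y\neq0$, this uses the fact that $K_k$ vanishes for $|y|\geq2\sigma_k$.

A solution leaving the origin would satisfy $|y|\leq Mz$ by \eqref{slope}. For every large $k$ it would cross the strip $r_k/4\leq z\leq r_k/2$ with $\dot z=v_{k,1}(z)<3\sigma_k$, which takes a time at least $\nu/12$. This cannot happen infinitely many times in a bounded time interval. Hence $u^a$ is admissible.

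\emph{Step 3: the curve.} Along the solutions in (C), \eqref{apriori} gives $|y|<\sigma_k<w_{k,1}$. For $z\geq r_{k+1}$ they are thus orbits of the closed loop \eqref{ua}. Since $r_{k+1}\leq\rho_k$ and $|\bar y_{k+1}|<\sigma_{k+1}\leq\rho_k$, the orbit through $P_{k+1}$ goes to $P_k$. Let $\Gamma$ be the union of these arcs, restricted to $0<z\leq s_0:=r_1$. It is piecewise analytic, and it is $C^1$ because $\gamma$ solves an equation with continuous right-hand side. It avoids $W$ by Step~1. The bound on $\gamma$ follows from \eqref{slope} and $P_k\to0$. This proves (a).

\emph{Step 4: the capture time.} Let $(z^0,y^0)$ be a small initial state. If $z^0<0$, the solution reaches $z=0$ within a time $2|z^0|^{1/2}\leq\nu$, with $|y|\leq|y^0|+M|z^0|$. If it is then at the origin, it stays there. It remains to treat the case
\[
z^0\geq0,\qquad \rho_{k+1}/2<\max\{z^0,|y^0|\}\leq\rho_k/2,\qquad k\geq1.
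\]
If $z^0\leq r_{k+2}$, then $|y^0|>\rho_{k+1}/2=2\sigma_{k+2}$. By \eqref{slope}, $\dot z\geq|y|\geq\sigma_{k+2}$ until $z=r_{k+2}$, and this part of the motion takes a time at most $\nu$. Each strip $r_{j+1}\leq z\leq r_j$ is also crossed in a time at most $\nu$, since $\dot z>\sigma_j$ there. So in all cases $z=r_k$ is reached within a time $3\nu$.

When $z=\max\{z^0,r_{k+1}\}$, we have $z\leq\rho_k$ and $|y|\leq\rho_k/2+Mr_{k+1}\leq\rho_k$. By (C), the solution passes through $P_k$. It then follows $\Gamma$. The total time is at most $4\nu\leq\tau$, and Remark~\ref{rem:local} gives (b).
\eop

\section{Small-time stabilization of driftless systems}\label{sec:driftless}
Without drift, the curve $\Gamma$ can be followed backward at any speed.

\begin{theorem}\label{thm:driftless}
Every analytic system \eqref{sys} with $f_0=0$ that satisfies \eqref{larc} is locally stabilizable in small time by two stationary laws. The laws can be chosen so that forward solutions are unique near the origin.
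\end{theorem}

\noindent\textbf{Proof.}
In the normal form, $g_0=0$. Take $u^a$ and $\Gamma$ from Theorem~\ref{thm:curve} with $W=\emptyset$. Set $u^b:=0$ for $z\leq0$,
\[
u^b(z,y):=-\sqrt z\;\frac{u^a(\Gamma(z))}{u^a_1(\Gamma(z))}\qquad\text{for }0<z\leq s_0,
\]
and $u^b(z,y):=u^b(s_0,y)$ for $z\geq s_0$. This law is continuous, since $|u^b|\leq2\sqrt{|z|}$.

For $z\leq s_0$ the first closed-loop equation is $\dot z=-\sqrt{\max\{z,0\}}$, which has unique forward solutions. The second equation is Lipschitz in $y$. Hence forward solutions are unique and $u^b$ is admissible.

On $\Gamma$, the vector $f(x,u^b(x))$ is a negative multiple of $f(x,u^a(x))$. The solution starting at $\Gamma(s)$ therefore follows $\Gamma$ and reaches $0$ at time $2\sqrt s$. We conclude by Theorem~\ref{thm:curve}(b) with $\bar s\leq\tau^2/4$.
\eop

\section{Small-time stabilization of systems with drift}\label{sec:drift}
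With drift, $\Gamma$ cannot in general be followed backward. Each of its points will return to the origin along its own trajectory, and these trajectories will form an embedded surface.

\begin{theorem}\label{thm:main}
Consider an analytic system \eqref{sys} satisfying $f_0(0)=0$ and \eqref{larc}. Assume that $n\geq5$ and that at least one of the following holds:
\begin{itemize}
\item[(H1)] $f_1(0),\dots,f_m(0)$ span a space of dimension at least two;
\item[(H2)] near $(0,0)$, the set $Z$ has codimension at least three in $\R^n\times\R^m$.
\end{itemize}
Then the following properties are equivalent:
\begin{itemize}
\item[(i)] the origin is locally continuously reachable in small time;
\item[(ii)] the system is locally stabilizable in small time by time-piecewise continuous periodic laws;
\item[(iii)] the system is locally stabilizable in small time by two stationary laws.
\end{itemize}
\end{theorem}

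\begin{remark}
Assumption (H2) holds if the Jacobian of $f$ with respect to $(x,u)$ has rank at least three at $(0,0)$. This is the case for mechanical systems $\dot q=v$, $\dot v=h_0(q,v)+\sum_iu_ih_i(q,v)$ with $\dim q\geq3$, such as the slider. For $m=1$, (H2) only excludes a hypersurface of equilibrium states.
\end{remark}

\begin{remark}
The clock need not be accurate. In Theorems~\ref{thm:driftless} and \ref{thm:main}, the pair that we construct works whenever $u^a$ acts for a time in $[\tau,S]$ and $u^b$ then acts for a time at least $\tau$. Only the size of the neighborhood depends on $S$. This follows from Theorem~\ref{thm:curve}(b).
\end{remark}

\begin{corollary}
An analytic system \eqref{sys} with $n\geq5$ that satisfies Sussmann's condition, and (H1) or (H2), is locally stabilizable in small time by two stationary laws.
\end{corollary}

\begin{corollary}
Let \eqref{sys} satisfy \eqref{larc} and (i), with any $n\geq2$ and without (H1) or (H2). Put $d:=\max\{1,5-n\}$. Then the extended system $\dot x=f(x,u)$, $\dot\eta=v$, with $\eta,v\in\R^d$, is locally stabilizable in small time by two stationary laws.
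\end{corollary}

The first corollary holds because Sussmann's condition implies (i). For the second, the extended system has dimension at least five and satisfies \eqref{larc}, (H1) and (i). The rest of this section is the proof of Theorem~\ref{thm:main}.

\subsection{Preliminary reductions}\label{sub:red}
Suppose that (H1) holds, say with $f_1(0)$ and $f_2(0)$ independent. Choose a linear map $\pi:\R^n\to\R^2$ that is invertible on their span, and take $\pi f(x,u)$ as the first two controls. The right-hand side becomes
\[
u_1F_1(x)+u_2F_2(x)+h(x,u_3,\dots,u_m),\qquad \pi F_1=(1,0)\tr,\quad \pi F_2=(0,1)\tr,\quad \pi h=0.
\]
If the germ of $h$ is zero, the system is driftless. Then (i), (ii) and (iii) all hold, by Theorem~\ref{thm:driftless} and Remarks~\ref{rem:local} and \ref{rem:unique}. Otherwise $Z=\{u_1=u_2=0,\ h=0\}$ has codimension at least three near $(0,0)$. So we may assume (H2).

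We work with \eqref{normal}. After decreasing $R$, the set $\{g=0\}$ has codimension at least two in $\{|x|\leq R,\ |\hat u|\leq R\}$. We may also assume that
\begin{equation}\label{defW}
W:=\{x\in B_R\setminus\{0\}:\ f_0(x)=0\}\quad\text{has codimension at least two.}
\end{equation}
This is clear if $m=1$. If $m\geq2$, the map $(x,K)\mapsto(x,Kx)$, $K\in\R^{(m-1)\times n}$, is a submersion for $x\neq0$. By parametric transversality, the set $\{x\in B_R\setminus\{0\}: g(x,Kx)=0\}$ has codimension at least two for almost every $K$ of norm less than one. Replacing $\hat u$ by $\hat u+Kx$ gives \eqref{defW} and preserves the normal form.

We use (i) and (ii) only through the following consequence.

\begin{lemma}\label{lem:approx}
Assume (i) or (ii), and let $T>0$. There are $\epsilon>0$ and a continuous map $V:B_\epsilon\times(0,1]\to L^1((0,T);\R^m)$ such that
\[
\lim_{(a,\delta)\to(0,0)}\|V(a,\delta)\|_\infty=0,\qquad
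\lim_{\delta\to0}\ \sup_{a\in B_\epsilon}|x(T;a,V(a,\delta))|=0.
\]
\end{lemma}

\noindent\textbf{Proof.}
Under (i), take $V$ independent of $\delta$. Under (ii), let $u$ and $\epsilon$ be as in Definition~\ref{def:tv}. By Remark~\ref{rem:local}, after decreasing $\epsilon$, we may assume that $u$ has compact support in $x$. Let $u_\delta$ be its mollification in $x$ at scale $\delta$. Let $V(a,\delta)$ be the control used by the unique solution of $\dot x=f(x,u_\delta(t,x))$, $x(0)=a$. This map is continuous.

If $(a_j,\delta_j)\to(a,0)$, a subsequence of these solutions converges uniformly to a solution of $\dot x=f(x,u(t,x))$ starting at $a$. The limit vanishes at time $T$, and it vanishes identically if $a=0$. Both assertions follow.
\eop

From now on we assume (i) or (ii). Fix $\tau>0$, and let $u^a$ and $\Gamma$ be given by Theorem~\ref{thm:curve} for the set \eqref{defW}. Choose $0<T\leq\min\{\tau,1/2\}$ such that trajectories with $|x(0)|\leq R/4$ and $\|u\|_\infty\leq1$ stay in $B_{R/2}$ on $[0,T]$.

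\subsection{Families of trajectories from the curve to the origin}
Consider the Banach space of power series $p(s,t)=\sum p_{ij}s^it^j$, $p_{ij}\in\R^m$, with norm $\sum|p_{ij}|$. Let $\mathcal P$ be its open unit ball.

\begin{proposition}\label{prop:family}
There are $\bar s\in(0,s_0]$ and, for every $p\in\mathcal P$, maps $X=X^p$ and $U=U^p$ on $(0,\bar s]\times[0,T]$ with the following properties.
\begin{itemize}
\item[(a)] $\partial_tX=f(X,U)$, $X(s,0)=\Gamma(s)$, $X(s,T)=0$, and $U(s,0)=U(s,T)=0$.
\item[(b)] $(X,U)\to0$ as $s\to0$, uniformly in $t$ and $p$.
\item[(c)] $X$ and $U$ are $C^1$ and piecewise analytic. The pieces do not depend on $p$, and on each piece the maps are smooth in $(p,s,t)$.
\item[(d)] For distinct points $\zeta_1,\dots,\zeta_l\in(0,\bar s]\times(0,T)$, the maps
\[
p\mapsto\big(X^p(\zeta_j),U^p(\zeta_j)\big)_{1\leq j\leq l}\qquad\text{and}\qquad p\mapsto\big(X^p,U^p,\partial_sX^p\big)(\zeta_1)
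\]
are submersions.
\end{itemize}
\end{proposition}

\noindent\textbf{Proof.}
Below, $c$ and $C$ are positive constants independent of $s$ and $p$, and $\bar s$ is decreased finitely many times. Put $\omega(t):=t(T-t)$ and $E(a,u):=x(T;a,u)$. Write
\[
D_uE(a,u)h=\int_0^TH_{a,u}(t)h(t)\,dt,\qquad Q(a,u):=\int_0^T\omega\,H_{a,u}H_{a,u}\tr\,dt,
\]
where $H_{a,u}(t)$ is the input matrix at time $t$, multiplied by the transition matrix from $t$ to $T$. On $\{|a|\leq R/4,\ \|u\|_\infty\leq1\}$, Gronwall's lemma gives three estimates. The transition matrices and their inverses are bounded. The maps $E$ and $Q$ are Lipschitz for the norm $|a|+\|u\|_{L^1}$. The first two derivatives of $E$ with respect to $u\in L^\infty$ are bounded.

\emph{Step 1: an approximate family.} By Lemma~\ref{lem:regular}, there is a control $\bar v$ on $[0,T/2]$, with $\|\bar v\|_\infty<1$, whose trajectory from $0$ is regular. Let $\Delta(a,\lambda)\geq0$ be the determinant of the Gramian on $[0,T/2]$, with weight $\omega$, of the trajectory with initial state $a$ and control $\lambda\bar v$.

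The function $\Delta(0,\cdot)$ is analytic on $[0,1]$ and nonzero at $1$. So $\Delta(0,\lambda)\geq c\lambda^N$ for some integer $N\geq0$ and all small $\lambda>0$. With $\lambda(s):=s^{1/(N+1)}$ we get, for small $s$,
\[
\Delta(\Gamma(s),\lambda(s))\geq cs^{N/(N+1)}-Cs\geq s.
\]
It follows that $Q(\Gamma(s),u)\geq cs\,\mathrm{Id}$ for every $u$ with $\|u\|_\infty\leq1$ that equals $\lambda(s)\bar v$ on $[0,T/2]$.

The point $b(s):=x(T/2;\Gamma(s),\lambda(s)\bar v)$ tends to $0$ with $s$. Take $V$ from Lemma~\ref{lem:approx} for the horizon $T/2$. Let $\tilde u_s$ be $\lambda(s)\bar v$ followed by $V(b(s),\delta(s))$. We choose the continuous function $\delta(s)\in(0,s]$ so small that $|E(\Gamma(s),\tilde u_s)|\leq s^3$. The map $s\mapsto\tilde u_s$ is continuous in $L^1$, and $\|\tilde u_s\|_\infty\to0$ as $s\to0$.

Choose nodes $\varsigma_j\downarrow0$ and a piecewise polynomial $C^1$ partition of unity $(\chi_j)$, with $\chi_j$ supported between the neighbors of $\varsigma_j$. Choose polynomials $q_j$, vanishing at $0$ and $T$, that are close to $\tilde u_{\varsigma_j}$ in $L^1$ and satisfy $\|q_j\|_\infty\leq\|\tilde u_{\varsigma_j}\|_\infty+\varsigma_j$. If the nodes and the approximations are fine enough, $u^0_s:=\sum_j\chi_j(s)q_j$ satisfies $\|u_s^0-\tilde u_s\|_{L^1}\leq s^3$. Hence
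\begin{equation}\label{u0}
|E(\Gamma(s),u_s^0)|\leq Cs^3,\qquad Q_s:=Q(\Gamma(s),u_s^0)\geq cs\,\mathrm{Id},\qquad \lim_{s\to0}\|u^0_s\|_\infty=0.
\end{equation}

\emph{Step 2: correction of the end point.} For $\mu\in\R^n$, consider the control
\begin{equation}\label{Up}
t\mapsto u_s^0(t)+s^3\omega(t)p(s,t)+\omega(t)H_{\Gamma(s),u^0_s}(t)\tr\mu,
\end{equation}
and let $F(s,p,\mu)$ be the end point of its trajectory from $\Gamma(s)$. For $|\mu|\leq s^{3/2}$,
\[
|F(s,p,0)|\leq Cs^3,\qquad |\partial_\mu F(s,p,\mu)-Q_s|\leq Cs^{3/2}.
\]
By \eqref{u0}, the map $\mu\mapsto\mu-Q_s^{-1}F(s,p,\mu)$ is $Cs^{1/2}$-Lipschitz on this ball, and its value at $0$ has norm at most $Cs^2$. For small $s$ it has a unique fixed point $\mu(s,p)$. This point lies in the interior of the ball, and $\partial_\mu F$ is invertible there.

Let $U^p(s,\cdot)$ be the control \eqref{Up} with $\mu=\mu(s,p)$, and let $X^p(s,\cdot)$ be its trajectory. Properties (a) and (b) are clear. The implicit function theorem, in its $C^1$, smooth and analytic versions, gives (c).

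\emph{Step 3: variations.} Fix $p$ and $s$. The trajectory $X^p(s,\cdot)$ is regular, since $\partial_\mu F$ is invertible. Its control is analytic, so it is regular on every subinterval.

Let $0<t_1<\dots<t_l<T$. For a control variation $h$, let $\xi$ be the solution of the linearized system with $\xi(0)=0$. The linear map
\[
h\mapsto\big((\xi(t_j),h(t_j))_{1\leq j\leq l},\ \xi(T)\big)
\]
is onto on the continuous functions vanishing at $0$ and $T$. To see this, first prescribe the values $h(t_j)$, and then adjust $\xi$ with controls supported inside the successive open subintervals. By uniform density, the map is still onto on the functions $h=s^3\omega q$ with $q$ polynomial.

If $\xi(T)=0$, a variation $\delta p$ with $\delta p(s,\cdot)=q$ leaves $\mu(s,p)$ unchanged to first order. It thus gives $\delta U(s,\cdot)=h$ and $\delta X(s,\cdot)=\xi$. The variations at a given $s$ depend only on $\delta p(s,\cdot)$, so Lagrange interpolation in $s$ treats finitely many values of $s$ independently. This proves the first half of (d).

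For the second half, write $\delta X(s,\cdot)=\mathcal L_s[\delta p(s,\cdot)]$, with $\mathcal L_s$ linear. Let $\zeta_1=(s_1,t_1)$ and take $\delta p=(s-s_1)q(t)$. Then $\delta X$ and $\delta U$ vanish at $\zeta_1$, whereas $\partial_s\delta X(\zeta_1)=\mathcal L_{s_1}[q](t_1)$ is arbitrary by the first half.
\eop

\subsection{General position}
Decrease $\bar s$ so that $X$ takes its values in $B_{R/2}$, and $(X,U)$ in the neighborhood where (H2) holds. Put
\[
D:=(0,\bar s]\times[0,T),\qquad \theta_0:=\frac1{4L},
\]
and write $\zeta_j=(s_j,t_j)$ for points of $D$. Let $\phi^\theta$ be the flow of $f_0$. It preserves $z$, and it maps $B_{R/2}$ into $B_R$ for $|\theta|\leq\theta_0$.

The second law will vanish outside a thin neighborhood of $X(D)$. A solution might then escape from the origin by drifting repeatedly from a small trajectory of the family to a larger one. To rule this out, we call \emph{link} a triple $(\zeta_1,\zeta_2,\theta)\in D\times D\times[0,\theta_0]$ such that
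\begin{equation}\label{link}
\zeta_1\neq\zeta_2,\qquad \phi^\theta(X(\zeta_1))-X(\zeta_2)=0.
\end{equation}

\begin{proposition}\label{prop:generic}
There is $p\in\mathcal P$ for which the following hold.
\begin{itemize}
\item[(G1)] $X\neq0$ and $\partial_tX\neq0$ on $D$.
\item[(G2)] $\partial_sX\notin\mathrm{span}\{\partial_tX,f_0(X)\}$ on $D$.
\item[(G3)] In every link, $s_1\neq s_2$ and the five numbers $s_1,t_1,s_2,t_2,\theta$ are irrational. In particular, $X$ is injective on $D$.
\item[(G4)] There are no links $(\zeta_1,\zeta_2,\theta)$ and $(\zeta_3,\zeta_4,\theta')$ with $s_2=s_3$.
\item[(G5)] For each compact subset of $D$, only finitely many links have both points in it.
\end{itemize}
\end{proposition}

\noindent\textbf{Proof.}
We use Lemma~\ref{lem:generic} and Proposition~\ref{prop:family}(d) to show that (G1)--(G4) hold on a residual subset of $\mathcal P$.

At $t=0$ we have $X=\Gamma(s)\neq0$, and $\partial_tX=f_0(\Gamma(s))\neq0$ because $\Gamma$ avoids $W$. The $z$-component of $\partial_sX$ is then $1$, and that of $f_0$ is $0$. So (G1) and (G2) hold at $t=0$ for every $p$.

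For $t>0$, failure of (G1) means that $(X,U)\in Z\cup(\{0\}\times\R^m)$. This is a condition of codimension at least three on two parameters. Failure of (G2) means that
\[
\partial_sX-c_1f(X,U)-c_2f_0(X)=0
\]
for some $(s,t,c_1,c_2)$. These are $n\geq5$ equations on four parameters. In both cases the map is a submersion in $p$.

No link has $t_1=t_2=0$, since conservation of $z$ would give $\zeta_1=\zeta_2$. If $t_1$ or $t_2$ is positive, the left-hand side of the equation in \eqref{link} is a submersion in $p$. Imposing $s_1=s_2$, or giving a fixed rational value to one of the five numbers, leaves four parameters for $n\geq5$ equations. There are countably many such cases, which gives (G3). Injectivity is the exclusion of $\theta=0$.

For (G4), property (G3) allows us to assume that all the $t_j$ are positive and that $s_1\neq s_2=s_3\neq s_4$. There are $2n\geq10$ equations and at most nine parameters. If $\zeta_1\neq\zeta_4$, we can vary $X(\zeta_1)$ and $X(\zeta_4)$ freely while fixing $X(\zeta_2)$ and $X(\zeta_3)$. If $\zeta_2\neq\zeta_3$, we can exchange the roles of the two pairs. In either case the equations define a submersion in $p$.

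There remains the case $\zeta_1=\zeta_4$, $\zeta_2=\zeta_3$. Then $X(\zeta_1)\neq X(\zeta_2)$ lie on a nonconstant periodic solution $\xi$ of $\dot\xi=f_0(\xi)$, of period at most $2\theta_0$. As $\dot\xi$ has mean zero,
\[
\|\dot\xi\|_\infty\leq2\theta_0\|\ddot\xi\|_\infty\leq2\theta_0L\|\dot\xi\|_\infty=\tfrac12\|\dot\xi\|_\infty,
\]
which is impossible.

Finally, (G3) implies (G5). A compact subset of $D$ is covered by finitely many rectangles $J\times[0,T']$, with $J$ a piece and $T'<T$. The links with both points in these rectangles form a bounded semianalytic subset of $\R^5$. Such a set has finitely many connected components \cite[Section~2]{BM}. By (G3), each coordinate takes only irrational values on a component, and so is constant on it.
\eop

\subsection{The second feedback law}
Fix $p$ as in Proposition~\ref{prop:generic} and put $\Sigma:=X(D)$. By Proposition~\ref{prop:family}(a) and (b), $(X,U)(\zeta)\to0$ as $\zeta$ leaves the compact subsets of $D$. Together with (G1)--(G3), this shows that $X:D\to\R^n\setminus\{0\}$ is a proper injective $C^1$ immersion. Hence $\overline\Sigma=\Sigma\cup\{0\}$ is compact, and $X^{-1}$ is Lipschitz on the compact subsets of $\Sigma$.

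The map $w:=U\circ X^{-1}$ is therefore locally Lipschitz on $\Sigma$ and tends to $0$ at the origin. We extend it to a bounded map $w:\R^n\to\R^m$ that is locally Lipschitz outside $0$ and continuous at $0$, with $w(0)=0$. To do so, take near each $q\in\Sigma$ a Lipschitz extension, on a ball of radius less than $|q|/2$ on which its norm is at most $|w(q)|+|q|$. Then glue these extensions, and the zero map outside $\Sigma$, by a partition of unity on $\R^n\setminus\{0\}$.

The law $w$ sends $\Gamma((0,\bar s])$ to the origin, but it need not be admissible. We shall cut it off close to $\Sigma$. For $\varepsilon\geq0$, call \emph{$\varepsilon$-path} an absolutely continuous map $\xi$ such that
\begin{equation}\label{relaxed}
\dot\xi=(1-\lambda)f_0(\xi)+\lambda f(\xi,w(\xi)),
\end{equation}
where $\lambda$ is a measurable function with values in $[0,1]$ that vanishes almost everywhere on $\{\mathrm{dist}(\xi,\overline\Sigma)>\varepsilon\}$.

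\begin{lemma}\label{lem:noescape}
No $0$-path leaves the origin.
\end{lemma}

\noindent\textbf{Proof.}
Otherwise there is a $0$-path on $[0,\theta_1]$, $\theta_1\leq\theta_0$, with $\xi(0)=0$ and $\xi(\theta)\neq0$ for $\theta>0$. The set
\[
I:=\{\theta\in(0,\theta_1]:\ \xi(\theta)\in\Sigma\}
\]
is closed in $(0,\theta_1]$. It accumulates at $0$, since $\xi$ follows the Lipschitz field $f_0$ outside $I$. We may assume that $\theta_1\in I$.

On $I$ put $(s(\theta),t(\theta)):=X^{-1}(\xi(\theta))$, and extend these two functions affinely across the gaps of $I$. They are locally Lipschitz on $(0,\theta_1]$. At almost every point of $I$, differentiating along $I$ and using \eqref{relaxed} gives
\[
\dot s\,\partial_sX+\dot t\,\partial_tX=(1-\lambda)f_0(X)+\lambda\,\partial_tX.
\]
By (G2), almost everywhere on $I$,
\begin{equation}\label{onI}
\dot s=0,\qquad (\dot t-\lambda)\,\partial_tX=(1-\lambda)f_0(X).
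\end{equation}

On a gap, either $(s,t)$ is constant, or its two end values and the length of the gap form a link. By (G5), only finitely many links can arise from the gaps contained in a compact subinterval of $(0,\theta_1]$. Their lengths are positive, so the gaps that give links are locally finite in $(0,\theta_1]$.

Between two consecutive gaps that give links, $s$ would be constant by \eqref{onI}, contrary to (G4). So there is at most one such gap. After decreasing $\theta_1$ within $I$, there is none. Then $s$ is a constant $s_*$, and $t$ is constant on every gap. Since $\xi(0)=0$ and $X\neq0$ on $D$,
\begin{equation}\label{tT}
t(\theta)\to T\qquad\text{as }\theta\to0,\ \theta\in I.
\end{equation}

Let $\mathcal N$ be the set of $t\in[0,T)$ for which $f_0(X(s_*,t))$ is a nonzero multiple of $\partial_tX(s_*,t)$. This set is finite. If it were not, the map $t\mapsto\partial_tX\wedge f_0(X)$, which is analytic on $[0,T]$, would vanish identically. Near a point of $\mathcal N$, the curve $X(s_*,\cdot)$ would then be a reparametrized orbit of $f_0$. This would give a link with $s_1=s_2$, contrary to (G3).

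By \eqref{onI} and (G1), $\dot t(\theta)<0$ implies $t(\theta)\in\mathcal N$ for almost every $\theta$. But a locally Lipschitz function has derivative zero almost everywhere on the preimage of a finite set. Hence $t$ is nondecreasing, so that $t(\theta)\leq t(\theta_1)<T$. This contradicts \eqref{tT}.
\eop

\noindent\textbf{End of the proof of Theorem~\ref{thm:main}.}
We claim that, for every $r>0$, there are $r'\in(0,r/2)$ and $\varepsilon>0$ such that no $\varepsilon$-path goes from $B_{r'}$ to the sphere $|x|=r$ in a time at most $\theta_0$.

Suppose not. Then there are $\varepsilon_j$-paths $\xi_j$, with $\varepsilon_j\to0$ and $\xi_j(0)\to0$, that reach this sphere by time $\theta_0$. Prolong them to $[0,\theta_0]$ with $\lambda_j=0$. Along a subsequence, $\xi_j\to\xi$ uniformly and $\lambda_j\to\lambda$ weakly-$*$ in $L^\infty$. The limit satisfies \eqref{relaxed}, and $\lambda=0$ almost everywhere on the open set $\{\xi\notin\overline\Sigma\}$. So $\xi$ is a $0$-path that leaves the origin, contrary to Lemma~\ref{lem:noescape}.

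Applying the claim repeatedly gives radii $R_k\downarrow0$ and numbers $\varepsilon_k>0$ such that every $\varepsilon_k$-path needs a time greater than $\theta_0$ to cross the shell $R_{k+1}\leq|x|\leq R_k$ outward. The set
\[
\bigcup_k\{x:\ R_{k+1}\leq|x|\leq R_k,\ \mathrm{dist}(x,\overline\Sigma)\geq\varepsilon_k\}
\]
is closed in $\R^n\setminus\{0\}$ and disjoint from $\Sigma$. Choose a smooth function $\chi:\R^n\setminus\{0\}\to[0,1]$ equal to $0$ on this set and to $1$ on $\Sigma$. Define
\[
u^b:=\chi w,\qquad u^b(0):=0.
\]

This law is continuous, and locally Lipschitz outside $0$. Inside the $k$-th shell its closed-loop solutions are $\varepsilon_k$-paths. A solution leaving the origin would cross infinitely many shells outward in a finite time, which is impossible. Hence $u^b$ is admissible and its forward solutions are unique.

Since $u^b\circ X=U$, the solution starting at $\Gamma(s)$, $s\leq\bar s$, is $X(s,\cdot)$. It reaches $0$ at time $T\leq\tau$ and stays there. By Theorem~\ref{thm:curve}(b), the pair $(u^a,u^b)$ satisfies Definition~\ref{def:two}.

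Thus each of (i) and (ii) implies (iii) with unique forward solutions, and this in turn implies (i) by Remark~\ref{rem:unique}. Finally, (iii) implies (ii) by Remark~\ref{rem:local}.
\eop

\section*{Conclusion}
The alternation of two continuous stationary laws, used in \cite{ACP} for two vehicles, stabilizes locally in small time every analytic driftless system satisfying the rank condition. For analytic control-affine systems with drift satisfying this condition, $n\geq5$, and (H1) or (H2), it does so whenever time-piecewise continuous periodic laws can. By Brockett's condition, the number two cannot be lowered in either class.

Our laws are not explicit. Theorem~\ref{thm:main} also does not contain Theorem~\ref{thm:coron}, which allows $n=4$, needs neither (H1) nor (H2), and gives continuity in time. We leave open the general case of systems with drift when $n\leq4$, or when both (H1) and (H2) fail. There the surface $\Sigma$ may have double points or rest points that small perturbations do not remove.

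\appendices
\section{Some useful lemmas}
The three lemmas below are variants of classical arguments. For much more general forms of the first, see \cite{Sontag} and \cite[Chap.~11]{CoronBook}.

\begin{lemma}\label{lem:regular}
Assume \eqref{larc}. System \eqref{normal} has arbitrarily short regular trajectories starting at $0$, with piecewise constant controls in any given neighborhood of $0\in\R^m$. System \eqref{zsys} has arbitrarily short regular trajectories with $y(0)=0$, with piecewise constant controls in any given nonempty open subset of $\{u_1>0\}$.
\end{lemma}

\noindent\textbf{Proof.}
We use Krener's construction \cite{Krener}. If a family of smooth vector fields on $\R^d$ is bracket generating at $0$, there are members $Y_1,\dots,Y_d$ of the family, and arbitrarily small positive times, at which the map $(t_1,\dots,t_d)\mapsto e^{t_dY_d}\cdots e^{t_1Y_1}(0)$ has rank $d$.

Apply this to the fields $\partial_t+f(\cdot,u)$ on $\R^{1+n}$, and to the fields $f(\cdot,u)/u_1$ on $\R^n$, with $u$ in the given sets. The first family is bracket generating at $0$ by \eqref{larc} and $f_0(0)=0$. The second has the same linear span as $f_0,\dots,f_m$.

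In both cases the first coordinate of the end point is the total duration. Keeping it fixed, we find that the final state has full rank as a function of the switching instants. The derivative with respect to a switching instant is the difference of the two velocities at that instant, transported by the linearized flow. This difference lies in the range of the input matrix, which is $\mathrm{span}\{f_1,\dots,f_m\}$ for \eqref{normal} and $\mathrm{span}\{g_0,g_2,\dots,g_m\}$ for \eqref{zsys}. An adjoint solution that annihilates the input matrix is therefore zero.
\eop

\begin{lemma}\label{lem:funnel}
Let $\bar y$ be a regular trajectory of \eqref{zsys} on $[\alpha,\beta]$, with a polynomial control $v$ whose first component is positive. Let $\kappa>0$. There are $\rho>0$ and a continuous map $K:[\alpha,\beta]\times\R^{n-1}\to\R^m$, smooth for $z<\beta$, such that:
\begin{itemize}
\item[(a)] $|K|\leq\kappa$, and $K(z,y)=0$ if $z\in\{\alpha,\beta\}$ or $|y-\bar y(z)|\geq\kappa$;
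\item[(b)] every solution of $dy/dz=G(z,y,v(z)+K(z,y))$ with $|y(\alpha)-\bar y(\alpha)|\leq\rho$ is analytic on $[\alpha,\beta]$ and satisfies $y(\beta)=\bar y(\beta)$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.}
We use a weighted Gramian feedback. Let $\Phi(z)$ be a fundamental matrix of the linearized equation. With $y=\bar y+\Phi e$ and $u=v+h$, the system reads
\[
e'=B(z)h+\mathcal R(z,e,h),\qquad \mathcal R=O(|e|^2+|h|^2),
\]
where $B$ and $\mathcal R$ are analytic for small $(e,h)$.

The determinant of $\int_z^{(z+\beta)/2}BB\tr$ is analytic on $[\alpha,\beta]$ and positive for $z<\beta$. So this matrix is at least $c(\beta-z)^N\mathrm{Id}$, for some $c>0$ and some integer $N\geq1$. Put
\[
\mu(z):=(z-\alpha)(\beta-z)^N,\qquad Q(z):=\int_z^\beta\mu BB\tr.
\]
Then $|\mu|+|Q|\leq C(\beta-z)^N$ and $|Q^{-1}|\leq C(\beta-z)^{-2N}$ on $[\alpha,\beta)$. With $q:=Q^{-1}e$ and $h=-\mu B\tr q$, the closed loop becomes
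\[
q'=Q^{-1}\mathcal R(z,Qq,-\mu B\tr q).
\]
The right-hand side is $O(|q|^2)$, uniformly in $z<\beta$. It is also the quotient of an analytic function by a power of $\beta-z$. Being bounded, it extends analytically across $z=\beta$. Hence, if $q(\alpha)$ is small, $q$ is analytic and uniformly small on $[\alpha,\beta]$, and $e(\beta)=Q(\beta)q(\beta)=0$.

It remains to set $K:=-\mu B\tr\psi(q)$ for $z<\beta$, and $K:=0$ for $z=\beta$. Here $\psi$ is smooth, equals the identity near $0$, and satisfies $|\psi(q)|\leq|q|$. If the support of $\psi$ is small enough, (a) holds. Property (b) then holds for small $\rho$.
\eop

\begin{lemma}\label{lem:generic}
Let $\mathcal P$ be an open subset of a Banach space, and let $\mathcal M\subset\R^d$ be a countable union of compact sets $\mathcal M_j$. Let $F:\mathcal P\times\mathcal M\to\R^N$ be, on each $\mathcal P\times\mathcal M_j$, locally the restriction of a smooth map. Assume that $D_pF$ is everywhere onto. If $S\subset\R^N$ has codimension at least $d+1$, then $F(p,\mathcal M)\cap S=\emptyset$ for all $p$ in a residual subset of $\mathcal P$.
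\end{lemma}

\noindent\textbf{Proof.}
Cover $S$ by countably many compact subsets $S_i$ of submanifolds of codimension at least $d+1$. The set of $p$ for which $F(p,\mathcal M_j)$ meets $S_i$ is closed in $\mathcal P$. It suffices to show that it has empty interior.

Given $p_0$, compactness provides a finite-dimensional affine subspace $\Pi$ through $p_0$ such that, near $p_0$, the map $F(\cdot,\zeta)|_\Pi$ is a submersion for all $\zeta\in\mathcal M_j$. There the preimage of $S_i$ lies in countably many submanifolds of $\Pi\times\R^d$ of dimension less than $\dim\Pi$. Its projection on $\Pi$ has measure zero, so it contains no neighborhood of $p_0$ in $\Pi$.
\eop

\end{document}
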